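# A short proof of the facet characterization of the hole-bucket inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of van Hoesel and Kolen's necessary and sufficient conditions for a hole-bucket inequality to define a facet of the single-item discrete lot-sizing and scheduling polytope. The assumptions are theirs: demands are binary, the first period has no demand, overproduction is allowed, and the inequality has a positive right-hand side and contains a start-up variable. One condition is taken in the form in which their proofs use it; an example shows that its printed wording is too weak. The proof rests on exchanges of whole buckets. It also yields an $O(T^4)$ separation algorithm for nonnegative points, where $T$ is the number of periods.

**Key words:** Discrete Lot-sizing and Scheduling, Facets, Greedy Algorithm, Separation.

**AMS Subject classification:** 90B30, 90C57.

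## 1 Introduction

In the Discrete Lot-sizing and Scheduling Problem (DLSP), a machine either runs for a whole period or stands idle, and each new run incurs a start-up cost. Fleischmann [1] studied the multi-item problem, and Salomon et al. [3] the complexity of several variants. Magnanti and Vachani [2] gave strong inequalities for a model that also has set-up costs. For a single item, van Hoesel and Kolen [6] found a tight extended formulation, and van Eijl and van Hoesel [4] a partial linear description that suffices for Wagner-Whitin costs. Further inequalities appear in [5].

The hole-bucket inequalities are due to van Hoesel and Kolen [7]. Their main theorem says that such an inequality defines a facet exactly when four conditions hold, two of which concern the run of a greedy algorithm. We know of no proof other than theirs. It follows individual units through production plans. For necessity it reruns the algorithm on perturbed inequalities, and for sufficiency it distinguishes cases according to the sizes and positions of the buckets.

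We work with sets of buckets and their shortages instead. One exchange lemma gives both the correctness of the algorithm and the necessity of the two conditions on its run. The case analysis in the sufficiency proof is replaced by one swap with the first bucket and a triangular system of equations. The lemmas of [7] on truncating the horizon are not needed.

No result of [7] is assumed, but several ideas come from there. These are the algorithm and the conditions, the solutions that use only the last period of a bucket and their construction by backward induction, the treatment of holes, and the comparisons of solutions within a bucket. The exchange step is also the folklore argument for minimizing the number of refuelling stops on a road.

Section 2 fixes the model. Section 3 proves the characterization (Theorem 5) and explains the wording of its second condition. Section 4 deduces a separation algorithm, and Section 5 comments on the roles of the conditions.

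## 2 Preliminaries

### 2.1 Integer programming formulation for DLSP

Write $[s,t]=\{s,\dots,t\}$. The demands are $d_1,\dots,d_T\in\{0,1\}$, and $d_{s,t}=d_s+\dots+d_t$. As in [7], we assume $d_1=0$. With production variables $x_t$, start-up variables $y_t$, and $x_0=0$, the *solutions* are given by

$$x_1+\dots+x_t\ge d_{1,t},\qquad x_t\le x_{t-1}+y_t,\qquad x_t,y_t\in\{0,1\}\qquad(1\le t\le T). \tag{1}$$

A set $Z$ of periods is *feasible* if $|Z\cap[1,t]|\ge d_{1,t}$ for all $t$. Adding periods, or moving them earlier, preserves feasibility.

### 2.2 Dimension of the convex hull of DLSP

**Lemma 1** *The convex hull of the solutions has dimension $2T$.*

**Proof.** Since $d_1=0$, the all-ones solution remains a solution if we set one $x_t$ to zero, and again if we then set $y_t$ to zero. So every unit vector is a difference of two solutions. □

A solution is *tight* for an inequality if it satisfies it with equality. By Lemma 1, a nonzero valid inequality with a tight solution defines a facet if and only if every linear equation that holds for all tight solutions is a multiple of its own equation.

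## 3 The hole-bucket inequalities

### 3.1 Holes and buckets

Let $\mathcal B=\{B_1,\dots,B_K\}$ be a set of disjoint intervals of periods, called *buckets* and numbered from left to right. The remaining periods form the set $H$ of *holes*. For a bucket $B=[t_B,u_B]$ put

$$z_B=x_{t_B}+y_{t_B+1}+\dots+y_{u_B}.$$

The *hole-bucket inequality* is

$$\sum_{B\in\mathcal B}z_B\ge\alpha, \tag{2}$$

where $\alpha$ is the minimum of the left-hand side over all solutions. Throughout this section $\alpha\ge1$. Let $Y$ be the set of periods $t$ for which $y_t$ occurs in (2), and let $U$ be the last period of $B_K$. A bucket $B$ is *available* in period $t$ if $t_B\le t$, and *completely available* if $u_B\le t$.

Suppose that a feasible set $Z$ meets each bucket in an interval or not at all. Let $\pi(Z)$ be the solution that produces exactly in $Z$, with $y_t=\max(0,x_t-x_{t-1})$ for $t\in Y$ and $y_t=1$ for $t\notin Y$. It has $z_B=1$ if $Z$ meets $B$, and $z_B=0$ otherwise.

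### 3.2 Greedy algorithm

Give each hole room for one unit and each bucket $B$ room for $|B|$ units. Take the demands in chronological order, and treat the demand of period $t$ by the first rule that applies.

- (a) Put it in an empty hole in $[1,t]$.
- (b) Put it in the partially filled bucket.
- (c) *Open* a largest empty bucket available in $t$, the earliest in case of a tie, and put it there.

Some rule applies, because the holes and buckets that meet $[1,t]$ have room for at least $t$ units. Let $C_1,\dots,C_L$ be the buckets opened, in periods $\tau_1<\dots<\tau_L$. Put $G_i=\{C_1,\dots,C_i\}$, with $G_0=\emptyset$.

A *net period* is one whose demand is treated by (b) or (c). Let $r(t)$ count the net periods in $[1,t]$. For a family $S$ of disjoint intervals containing no holes, define

$$Z(S)=H\cup\bigcup_{J\in S}J,\qquad w_S(t)=\sum_{J\in S,\ \min J\le t}|J|,\qquad \delta_S(t)=\max\bigl(0,\ r(t)-w_S(t)\bigr).$$

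We call $\delta_S$ the *shortage* of $S$. An interval counts in full as soon as it begins, which the next lemma justifies.

**Lemma 2** *$Z(S)$ is feasible if and only if $\delta_S\equiv0$.*

**Proof.** By rule (a), $r(t)\ge d_{1,t}-|H\cap[1,t]|$, with equality in net periods. If $Z(S)$ is feasible, then $w_S\ge r$ in the net periods, and hence everywhere, since $w_S$ is nondecreasing.

Otherwise, let $t$ be the first period in which feasibility fails. As $d_t\le1$, we have $t\notin Z(S)$. Every interval of $S$ that has begun by $t$ has therefore ended, and $w_S(t)<d_{1,t}-|H\cap[1,t]|\le r(t)$. □

A *cover* is a set $S\subseteq\mathcal B$ with $\delta_S\equiv0$. The algorithm uses only available buckets and fills each before opening the next. Hence $G_L$ is a cover, and

$$\delta_{G_{i-1}}(t)=\text{the number of net periods in }[\tau_i,t]\qquad(1\le i\le L), \tag{3}$$

which is zero for $t<\tau_i$. We write $S+A$ and $S-A$ for adding and removing a bucket.

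**Lemma 3 (exchange)** *Let $S\subseteq\mathcal B$ and $1\le i\le L$.*

*(i) If $G_{i-1}\subseteq S$, $C_i\notin S$ and $A\in S\setminus G_{i-1}$, then*
$$\delta_{S-A+C_i}\le\max(0,\ \delta_S+|A|-|C_i|).$$

*(ii) If $\delta_S=0$ on $[1,\tau_i]$, there is a set $S'$ with $G_i\subseteq S'\subseteq S\cup G_i$, $|S'|=|S|$ and $\delta_{S'}\le\delta_S$.*

**Proof.** (i) Before $\tau_i$, the set $G_{i-1}$ alone has no shortage. From $\tau_i$ on, $C_i$ is available, so the exchange changes $w$ by at least $|C_i|-|A|$.

(ii) Bring in $C_1,\dots,C_i$ in turn. Suppose that the current set contains $G_{j-1}$ but not $C_j$. It has no shortage in $\tau_j$, so by (3) it contains a bucket $A\notin G_{j-1}$ available in $\tau_j$. Rule (c) gives $|A|\le|C_j|$. By (i), replacing $A$ with $C_j$ does not increase the shortage. □

**Theorem 4** *The minimum size of a cover is $L=\alpha$. In a tight solution every $z_B$ is 0 or 1, and the buckets with $z_B=1$ form a cover.*

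**Proof.** By Lemma 3(ii), every cover has at least $L$ members. In any solution, the first production period within a bucket $B$ contributes 1 to $z_B$. So the buckets with $z_B\ge1$ form a cover, and $\sum z_B\ge L$. Equality holds for $\pi(Z(G_L))$, and equality forces $z_B\le1$ for all $B$. □

### 3.3 Necessary conditions

The conditions are as follows.

- **(N1)** If the first hole $h$ precedes the first bucket $B$ of size at least two, then $|H\cap[h,t]|>d_{h,t}$ for $h\le t<t_B$.
- **(N2a)** Whenever rule (b) uses a bucket $B$, an empty bucket of size at least $|B|$ is available.
- **(N2b)** Each $C_i$ is completely available in $\tau_i$, and $|C_i|\ge|C_{i-1}|$ if $i>1$.
- **(N3)** $\tau_\alpha=U$.
- **(N4)** If $K\ge2$, then at least $d_{1,u_{B_1}}$ holes precede $B_1$; equivalently, $\mathcal B-B_1$ is a cover.

**Theorem 5 (van Hoesel and Kolen)** *Let $d_1=0$, $\alpha\ge1$ and $Y\ne\emptyset$. Then (2) defines a facet if and only if N1–N4 hold.*

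In [7] the problem is first reduced to the case $U=T$. Here $U$ is arbitrary.

**Remark.** The printed N2b of [7] asks only that, when a bucket is full and a new one is needed, *some* empty bucket at least as large as the full one be completely available. The proofs there use the form above, in which each opened bucket is itself completely available. This form implies the printed one, so the printed conditions are also necessary.

They are not sufficient. Take $d=(0,0,1,0,1,1,1)$ and the buckets $\{1\}$, $[2,4]$, $[5,7]$. The algorithm opens the last two in periods 3 and 7, and the printed conditions hold for
$$x_1+(x_2+y_3+y_4)+(x_5+y_6+y_7)\ge2.$$
The demand in period 3 forces $x_1+x_2+y_3\ge1$. A tight solution with $y_4=1$ therefore cannot produce in $[5,7]$. But then it needs $x_1=x_2=1$ and is not tight. So $y_4=0$ in all tight solutions, and the inequality does not define a facet.

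Both directions of the proof use the following notion. A *witness* for a bucket $B$ is a set $S\subseteq\mathcal B-B$ of $\alpha-1$ buckets such that $Z(S)\cup\{u_B\}$ is feasible. By Lemma 2, the feasibility requirement means

$$\delta_S=0\ \text{ before }u_B,\qquad \delta_S\le1\ \text{ everywhere}. \tag{4}$$

Note that $S+B$ is then a cover, whereas no set of $\alpha-1$ buckets is.

**Lemma 6** *If the last variable of $z_B$ equals 1 in some tight solution, then $B$ has a witness.*

**Proof.** By Theorem 4 the other variables of $z_B$ vanish, so there is no production in $B$ before $u_B$. The $\alpha-1$ other buckets $A$ with $z_A=1$ form a witness. □

**Lemma 7** *If every bucket has a witness, then N2 and N3 hold.*

**Proof.** No hole is a net period, so $\tau_\alpha\le U$. If $\tau_\alpha<U$, Lemma 3(ii) turns a witness for $B_K$ into a set of $\alpha-1$ buckets containing $G_\alpha$, which is absurd. This proves N3.

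We show by induction that each $C_i$ has a witness $S_i\supseteq G_{i-1}$. For $i=1$ any witness will do. If $C_i$ ends after $\tau_{i-1}$, apply Lemma 3(ii), with index $i-1$, to any witness for $C_i$.

Otherwise $C_i$ was available in $\tau_{i-1}$, so $|C_i|\le|C_{i-1}|$. By (3), the cover $S_{i-1}+C_{i-1}$ contains a bucket $A\notin G_{i-1}$ available in $\tau_i$; take $A=C_i$ if possible. Then $|A|\le|C_i|\le|C_{i-1}|$, so $S_i=S_{i-1}-A+C_{i-1}$ has shortage at most 1 by Lemma 3(i). It omits $C_i$ and contains $G_{i-1}$, so it has no shortage before $\tau_i$. Thus it is a witness for $C_i$.

Now observe that

$$|A|\ge|C_i|\qquad\text{for all }A\in S_i\setminus G_{i-1}, \tag{5}$$

since otherwise Lemma 3(i) makes $S_i-A+C_i$ a cover of size $\alpha-1$.

Let $t>\tau_1$ be a net period, and let $C_i$ be the last bucket opened before $t$. Since $\delta_{G_{i-1}}(t)\ge2>\delta_{S_i}(t)$, some $A\in S_i\setminus G_{i-1}$ is available in $t$. It is still empty when period $t$ is reached, and $|A|\ge|C_i|$ by (5). This gives N2a and, for $t=\tau_{i+1}$, the inequality $|C_{i+1}|\ge|C_i|$.

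Finally, suppose that $C_i$ ends after $\tau_i$. Then $\delta_{G_{i-1}}(\tau_i)=1>\delta_{S_i}(\tau_i)$, so some $A\in S_i\setminus G_{i-1}$ is available in $\tau_i$. Since $\tau_i\in C_i$, this bucket precedes $C_i$. By (5), rule (c) would have preferred it to $C_i$, a contradiction. □

**Proof of necessity in Theorem 5.** Let (2) define a facet. As $\alpha\ge1$, no variable vanishes in all tight solutions. So Lemmas 6 and 7 give N2 and N3.

If N4 fails, every cover contains $B_1$. Then all tight solutions satisfy $z_{B_1}=1$, which is impossible for a facet with $K\ge2$.

Suppose that N1 fails in period $t$. Since (2) defines a facet, some tight solution has $x_h=0$. It produces fewer than $d_{h,t}$ units in the holes of $[1,t]$, so there is a last period $q\le t$ outside $H$ in which it produces. This period is a bucket of size one. Move its production to $h$, and set $y_s=1$ for all $s\notin Y$.

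If $q>h$, all demands are still met. If $q<h$, consider $s\in[q,h-1]$. The original solution produces fewer than $d_{s+1,t}$ units in $[s+1,t]$, so it has positive stock at the end of $s$, and again all demands are still met. The new solution has left-hand side $\alpha-1$, a contradiction. □

### 3.4 Sufficient conditions

**Lemma 8** *Let $Y\ne\emptyset$, and assume N1–N4.*

*(i) Every bucket $B$ has a witness $S_B$, such that $S_B=G_{\alpha-1}$ for $B\notin G_{\alpha-1}$ and $S_{C_i}\supseteq G_{i-1}$ for all $i$.*

*(ii) If $K\ge2$, each $S_B$ extends to a cover of size $\alpha$ that omits $B$.*

*(iii) There is a cover $M$ of size $\alpha$ such that $Z(M)\setminus\{h\}$ is feasible for every hole $h$.*

**Proof.** (i) By N3 and (3), $G_{\alpha-1}$ is a witness for every bucket outside it. Treat $i=\alpha-1,\dots,1$ in turn, and let $\sigma$ be the first net period after $\tau_i$. By N2a or N2b, some $E\notin G_i$ with $|E|\ge|C_i|$ is available in $\sigma$. The witness $S_E$ is already defined and contains $G_i$. Put

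$$S_{C_i}=S_E-C_i+E.$$

This set contains $G_{i-1}$, so by (3) its shortage is 0 before $\tau_i$ and at most 1 before $\sigma$. From $\sigma$ on, its shortage is at most that of $S_E$. Since $C_i$ ends by $\tau_i$, condition (4) holds.

(ii) Let $S=S_B$, and let $v\ge u_B$ be its first period with a shortage. Adding any new bucket available in $v$ gives a cover. Suppose that $B$ is the only such bucket. Then N4 gives

$$w_{\mathcal B}(v)-|B|=w_S(v)<r(v)\le w_{\mathcal B}(v)-|B_1|.$$

So $|B|>|B_1|$, and in particular $B_1\in S$. The set $S-B_1+B$ has the same $w$ as the cover $\mathcal B-B_1$ up to $v$, and a larger $w$ than $S$ from $v$ on. It is therefore a cover of size $\alpha-1$, a contradiction.

(iii) Let $B$ be the first bucket of size at least two. Put $M=S_B+B$ and $Z=Z(M)\setminus\{h\}$. If $t<h$ or $t\ge t_B$, then $Z$ has at least as many periods in $[1,t]$ as the feasible set $Z(S_B)\cup\{u_B\}$. If $h\le t<t_B$, let $h_1$ be the first hole. By the previous case, $Z$ has at least $d_{1,h_1-1}$ periods before $h_1$. By N1, it has at least $d_{h_1,t}$ holes in $[h_1,t]$. □

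**Proof of sufficiency in Theorem 5.** Let $\sum_t(a_tx_t+b_ty_t)=\gamma$ hold for all tight solutions. For each bucket $B$ put $\lambda_B=a_{t_B}$.

*Within a bucket.* For every nonempty interval $J\subseteq B$, the solution $\pi(Z(S_B)\cup J)$ is tight. Let $t\in B\cap Y$. Comparing $J=\{t-1\}$ with $J=\{t-1,t\}$ gives $a_t=0$. Comparing $J=\{t\}$ with $J=\{t_B\}$ then gives $b_t=\lambda_B$.

*Holes.* The tight solutions $\pi(Z(M))$ and $\pi(Z(M)\setminus\{h\})$ from Lemma 8(iii) differ only in $x_h$. So $a_h=0$.

*Start-ups outside $Y$.* For each $t\notin Y$, some tight solution has $x_t=0$. For a hole this was just shown. For $t=t_B$, use Lemma 8(ii) if $K\ge2$. If $K=1$, then $|B|\ge2$, and we take $J=\{u_B\}$ above. In such a solution $y_t$ may have either value, so $b_t=0$.

*Between buckets.* The equation now reads $\sum\lambda_Bz_B=\gamma$. Hence the $\lambda_B$ sum to $\gamma$ over every cover of size $\alpha$. Subtract a multiple of the equation of (2) to make $\lambda_{C_\alpha}=0$. The covers $G_{\alpha-1}+B$ show that $\lambda_B=0$ for all $B\notin G_{\alpha-1}$.

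Suppose that some $\lambda_{C_i}\ne0$, and take $i$ largest. Then $i<\alpha$, so $K\ge2$. By Lemma 8(ii), some cover of size $\alpha$ contains $G_{i-1}$ and omits $C_i$. Its sum differs from that of $G_\alpha$ by $\lambda_{C_i}$, a contradiction. Thus all coefficients vanish, and the original equation was a multiple of that of (2). □

## 4 Separation for the hole-bucket inequalities

In [7], separation over the facet-defining inequalities is formulated as a shortest path problem with $O(T^5)$ arcs. If the search is over all hole-bucket inequalities, one coordinate of that network can be dropped. The inequality returned need not define a facet.

**Theorem 9** *Given $(x^*,y^*)\ge0$, one can find a most violated inequality (2) over all choices of buckets, or establish that none is violated, in $O(T^4)$ arithmetic operations.*

**Proof.** Let $s(t)$ be the largest size of a bucket available in $t$, whether empty or not. Modify the greedy algorithm so that an application of rule (c) in period $t$ simply creates room for $s(t)$ units. Let $L'$ count these applications. The function $s$ is nondecreasing, and $s(\tau_i)\ge|C_i|$. By induction, the $i$-th application comes no earlier than $\tau_i$ and creates room for at least $|C_i|$ units. So $L'\le\alpha$. Under N2b we have $s(\tau_i)=|C_i|$, and hence $L'=\alpha$.

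Use nodes $(t,n,s)$, where $n$ is the unused room after period $t$, including empty holes, and $s=s(t)$. Two kinds of arcs leave $(t,n,s)$.

- A hole $t+1$ leads to $(t+1,\ n+1-d_{t+1},\ s)$ at cost 0.
- For a bucket $[t+1,t+l]$, put $s'=\max(s,l)$ and $D=d_{t+1,t+l}$. Let $k=1$ if $D>n$, and $k=0$ otherwise. As $D\le s'$, rule (c) is applied exactly $k$ times. The arc leads to $(t+l,\ n-D+ks',\ s')$ at cost $x^*_{t+1}+y^*_{t+2}+\dots+y^*_{t+l}-k$.

All nodes reachable from $(0,0,0)$ have $0\le n,s\le t$, so this acyclic network has $O(T^4)$ arcs. Its paths from $(0,0,0)$ to period $T$ correspond to the choices of buckets. The length of such a path is $\sum z_B^*-L'\ge\sum z_B^*-\alpha$.

It remains to show that, if any inequality is violated, equality holds here for some most violated one. Choose a most violated one with as many holes as possible; it has $\alpha\ge1$. If a bucket $B$ had no witness, then by Lemma 6 the last variable of $z_B$ could be deleted without losing validity. This would turn $u_B$ into a hole without reducing the violation. So every bucket has a witness, N2b holds by Lemma 7, and $L'=\alpha$. □

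## 5 Concluding remarks

The proof separates the roles of the conditions. By Lemma 7 and the proof of Lemma 8(i), N2 and N3 together say exactly that every bucket has a witness. Given this, N1 allows each hole to be idle in a tight solution, and N4 allows each bucket to be idle when there are at least two.

The model enters mainly through Lemma 2, which relies on the demand in a period never exceeding the capacity. That lemma reduces a bucket to a starting time and a size, so that buckets can be exchanged as a whole.
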